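\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}

\begin{document}

\title{A Short Proof of a Corrected Stability Theorem for Two-Dimensional IDA-PBC: Counterexample and Application to Power Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Cisneros, Fang, He and Ortega (arXiv:2510.01425) asserts that six conditions make an output feedback globally asymptotically stabilizing for a two-dimensional system. This assertion is \emph{false}, so it cannot be proved at full strength: their Buck converter design, with a suitable smooth load, meets all six conditions and has an unbounded solution. We give a short, elementary proof of a corrected theorem. Five of the conditions imply that the equilibrium is \emph{locally} asymptotically stable and that every solution either converges to it or tends to infinity. Stability is \emph{global} if, in addition, the sublevel set of the energy function through each point is bounded. No weaker requirement on the energy function alone repairs the original statement. When the damping does not vanish at the equilibrium, local exponential stability follows from one trace and one determinant, with no energy function and no invariance argument. This second proof covers the Buck, Boost and Buck-Boost designs of those authors for a known load.
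\end{abstract}

\section{Introduction and Background on IDA-PBC}
\label{sec1}

\IEEEPARstart{A}{ system} that dissipates energy, and starts near a strict minimum of that energy, stays near the minimum. Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) \cite{OSME} turns this classical observation into a design method. It looks for a feedback that gives the closed loop a port-Hamiltonian form, with an energy function $P$ that is minimal at the desired equilibrium $x_\star$. In one of the variants surveyed in \cite{OG}, the designer does not prescribe $P$. Instead, the product of a matrix and the closed-loop vector field is required to have a symmetric Jacobian, and Poincar\'e's Lemma supplies $P$.

Cisneros, Fang, He and Ortega \cite{CFHO} developed this variant for output feedback in the plane. Their main theorem, \cite[Proposition 1]{CFHO}, states that the conditions \textbf{C1}--\textbf{C6} recalled below imply global asymptotic stability. The argument uses Poincar\'e's Lemma, inverts the design matrix to reach the port-Hamiltonian form, and then applies the theorems of Lyapunov and LaSalle. The shortest version known to us is \cite[Remark 1]{CFHO}, which avoids the inversion and keeps the three theorems.

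Neither version shows that the solutions are bounded. The need for this step has been known since Barbashin and Krasovskii \cite{BK}, and in passivity-based control it is usually met by assuming a radially unbounded energy \cite[Section 3]{BO}. It turns out that \textbf{C1}--\textbf{C6} do not imply boundedness. \emph{The theorem as printed is false, and what we prove is a corrected version of it.}

Our goals are the following.
\begin{itemize}
\item[\textbf{G1}] To prove, without quoting any of the three theorems, that \textbf{C2}--\textbf{C6} give local asymptotic stability and convergence of all solutions that do not tend to infinity, and that one further condition, \textbf{C7}, makes the result global.
\item[\textbf{G2}] To give an algebraic proof of local exponential stability when the damping is nonzero at $x_\star$.
\item[\textbf{G3}] To refute the original statement, and to show that \textbf{C7} is the weakest condition on $P$ alone that repairs it.
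\item[\textbf{G4}] To recover from \textbf{G2} the local stability of the three non-adaptive converter designs of \cite{CFHO}.
\end{itemize}

Section \ref{sec2} contains the corrected theorem and its proof, which is independent of everything that follows. Section \ref{sec3} gives the algebraic proof. Section \ref{sec4} treats the converters and the counterexample, Section \ref{sec5} shows that \textbf{C7} is sharp, and Section \ref{sec6} concludes.

\medskip
\noindent\textbf{Notation.} As in \cite{CFHO}, mappings are smooth, a hat denotes substitution of the feedback, $\hat F(x):=F(x,\hat u(x_2))$, and the subscript $\star$ denotes evaluation at $x_\star$. The symbol $\nabla$ stands for the gradient of a scalar function or the Jacobian of a vector function. A set is \emph{invariant} if it contains the whole orbit, forward and backward, of each of its points. We use two basic facts on smooth differential equations in $\rea^2$ \cite[Chapters 2 and 6]{TES}.
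\begin{itemize}
\item[\textbf{F1}] A solution that ceases to exist at a finite time tends to infinity at that time.
\item[\textbf{F2}] The flow, as a function of time and initial state, has an open domain and is continuous on it.
\end{itemize}

\section{The Corrected Stability Theorem}
\label{sec2}

Consider the system
\begin{equation}
\label{sys}
\dot x=f(x,u),\qquad y=x_2,
\end{equation}
with $x\in\rea^2$ and $u\in\rea$, a point $x_\star\in\rea^2$, and a feedback $u=\hat u(x_2)$. Given scalar mappings $\alpha_1,\alpha_2,\beta$ of $(x,u)$, put
\begin{equation}
\label{qd}
Q:=\begin{bmatrix}\alpha_1&\beta\\-\beta&\alpha_2\end{bmatrix},\qquad
D:=Qf,\qquad
w:=\hat\alpha_1\hat f_1^2+\hat\alpha_2\hat f_2^2 .
\end{equation}
The hypotheses of \cite[Proposition 1]{CFHO} are the following, the first three being imposed on all of $\rea^2$.
\begin{itemize}
\item[\textbf{C1}] $\hat\alpha_1\hat\alpha_2+\hat\beta^2\neq0$.
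\item[\textbf{C2}] $\hat\alpha_1\le0$ and $\hat\alpha_2\le0$.
\item[\textbf{C3}] $\nabla_{x_2}\hat D_1=\nabla_{x_1}\hat D_2$.
\item[\textbf{C4}] $\hat f_\star=0$.
\item[\textbf{C5}] $(\nabla\hat D)_\star$ is positive definite.
\item[\textbf{C6}] The largest invariant subset of $\{w=0\}$ is $\{x_\star\}$.
\end{itemize}
The additional condition concerns the explicit function
\begin{equation}
\label{p}
P(x):=\int_{x_{1\star}}^{x_1}\hat D_1(s,x_{2\star})\,ds+\int_{x_{2\star}}^{x_2}\hat D_2(x_1,s)\,ds .
\end{equation}
\begin{itemize}
\item[\textbf{C7}] For each $z\in\rea^2$, the set $\{x\mid P(x)\le P(z)\}$ is bounded.
\end{itemize}

\begin{proposition}
\label{pro1}
Under \textbf{C2}--\textbf{C6}, the closed loop $\dot x=\hat f(x)$ has the following properties.
\begin{itemize}
\item[\textbf{S1}] Every solution either converges to $x_\star$ or tends to infinity (possibly in finite time).
\item[\textbf{S2}] The equilibrium $x_\star$ is locally asymptotically stable.
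\item[\textbf{S3}] It is globally asymptotically stable if and only if no solution tends to infinity. This is the case if \textbf{C7} holds.
\end{itemize}
\end{proposition}

\begin{proof}
Translate $x_\star$ to the origin. Differentiating \eqref{p} gives $\nabla_{x_2}P=\hat D_2$ and, by \textbf{C3},
$$
\nabla_{x_1}P=\hat D_1(x_1,0)+\int_0^{x_2}\nabla_{x_2}\hat D_1(x_1,s)\,ds=\hat D_1(x).
$$
Hence, by \textbf{C2}, along every solution
\begin{equation}
\label{dotp}
\dot P=\hat D_1\hat f_1+\hat D_2\hat f_2=w\le0 .
\end{equation}

\textbf{S1.} Suppose that $x(t)$ tends neither to $0$ nor to infinity. By \textbf{F1} it exists for all $t\ge0$. The limit values of the continuous function $|x(t)|$ form an interval in $[0,\infty]$ that is neither $\{0\}$ nor $\{\infty\}$. So $x(t_n)\to z\neq0$ for some $t_n\to\infty$, and the monotone function $P(x(t))$ converges to $P(z)$. Let $\xi$ be the solution with $\xi(0)=z$. For each $s$ in its domain, \textbf{F2} gives
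$$
P(\xi(s))=\lim_{n\to\infty}P(x(t_n+s))=P(z).
$$
By \eqref{dotp} the whole orbit of $z$ lies in $\{w=0\}$, which contradicts \textbf{C6}.

\textbf{S2.} We have $P(0)=0$, while $\nabla P(0)=0$ by \textbf{C4} and $\nabla^2P(0)>0$ by \textbf{C5}. Thus, for every small $r>0$, the minimum $m$ of $P$ on the circle $|x|=r$ is positive. By \eqref{dotp}, a solution starting in the neighborhood $\{|x|<r,\ P<m\}$ of the origin never reaches that circle. This proves stability, and \textbf{S1} shows that the solution converges to $0$.

\textbf{S3.} The equivalence follows from \textbf{S1} and \textbf{S2}. Under \textbf{C7}, \eqref{dotp} confines each solution to a bounded set.
\end{proof}

\begin{remark}
\label{rem1}
The ideas above have well-known sources. Integration along two coordinate segments, as in \eqref{p}, is used in the variable gradient method \cite{SG}. The identity \eqref{dotp}, and the observation that it does not need \textbf{C1}, are in \cite[Remark 1]{CFHO}. The circle argument is Lyapunov's. Constancy of $P$ on a limiting orbit is the idea of \cite{BK,LAS}, and LaSalle \cite{LAS} also allows for solutions that tend to infinity. The saving here is that \emph{one} limit point already contradicts \textbf{C6}. One need not prove that limit sets are compact, invariant and attracting, and the same step yields both local and global convergence.
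\end{remark}

\begin{remark}
Condition \textbf{C7} holds if $P$ is radially unbounded, and it is strictly weaker, as $P=|x|^2/(1+|x|^2)$ shows. It can sometimes be checked without computing $P$. If \textbf{C3} holds and $(x-x_\star)^\top\hat D(x)\ge\kappa>0$ outside a disc, integration along rays gives $P(x)\ge\kappa\ln|x-x_\star|-\mathrm{const}$ for large $|x|$.
\end{remark}

\section{An Algebraic Proof for Nonzero Damping at the Equilibrium}
\label{sec3}

All the designs in \cite{CFHO} have $\hat\alpha_{1\star}<0$. In this situation a different argument gives a stronger local conclusion. It uses neither $P$, nor \textbf{C1}, nor \textbf{C6}, and the mappings need only be defined near the equilibrium.

\begin{proposition}
\label{pro2}
Assume \textbf{C4} and \textbf{C5}, and assume \textbf{C2} and \textbf{C3} at the single point $x_\star$. If $\hat\alpha_{1\star}+\hat\alpha_{2\star}<0$, then $x_\star$ is locally exponentially stable.
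\end{proposition}

\begin{proof}
Let $A:=(\nabla\hat f)_\star$, and let $H:=(\nabla\hat D)_\star$, which is symmetric and positive definite. Differentiating $\hat D=\hat Q\hat f$ and using \textbf{C4} gives $H=\hat Q_\star A$. Therefore $\delta:=\det\hat Q_\star=\hat\alpha_{1\star}\hat\alpha_{2\star}+\hat\beta_\star^2$ is nonzero, and it is positive by \textbf{C2}. From
$$
A=\frac1\delta\begin{bmatrix}\hat\alpha_{2\star}&-\hat\beta_\star\\ \hat\beta_\star&\hat\alpha_{1\star}\end{bmatrix}H
$$
and $H_{12}=H_{21}$ we obtain
\begin{equation}
\label{trdet}
\det A=\frac{\det H}{\delta}>0,\qquad
\operatorname{tr}A=\frac{\hat\alpha_{2\star}H_{11}+\hat\alpha_{1\star}H_{22}}{\delta}<0 .
\end{equation}
So $A$ is Hurwitz, and an equilibrium with a Hurwitz Jacobian is locally exponentially stable \cite[Chapter 4]{KHA}.
\end{proof}

\begin{remark}
Linearization is a standard tool for individual converter loops; see \cite{HLZ} for a recent instance. The point of \eqref{trdet} is that the design conditions already contain the Hurwitz test. If $\hat\alpha_{1\star}=\hat\alpha_{2\star}=0$, the same formulas give purely imaginary eigenvalues. That case is covered, under \textbf{C2}--\textbf{C6}, by Proposition \ref{pro1}.
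\end{remark}

\section{Application to the Power Converters}
\label{sec4}

We first recall the normalized models and the controllers of \cite[Sections III and IV]{CFHO}. We then use the Buck design to refute the global claim, and finally prove local stability of all three designs.

\subsection{Models and controllers}

The states $x_1$ and $x_2$ are the scaled inductor current and capacitor voltage. The load draws the known current $h(x_2)$, the setpoint is $x_{2\star}>0$, and $k$ is a gain. For the Buck converter, $x_{1\star}=h_\star$ and
\begin{equation}
\label{buck}
f=\begin{bmatrix}u-x_2\\x_1-h\end{bmatrix},\qquad
\hat u=x_2-k(h-h_\star),\qquad
(\alpha_1,\alpha_2,\beta)=\Big(-\frac1k,\,0,\,1\Big).
\end{equation}
Let $g(x_2)=x_2$ for the Boost converter and $g(x_2)=x_2+1$ for the Buck-Boost. In both cases $x_{1\star}=g_\star h_\star$ and, with $c:=(k-1)g_\star h_\star$,
\begin{equation}
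\label{boost}
f=\begin{bmatrix}1-gu\\x_1u-h\end{bmatrix},\qquad
\hat u=\frac{kh}{gh+c},\qquad
(\alpha_1,\alpha_2,\beta)=\Big(-x_1,\,0,\,\frac ku-g\Big).
\end{equation}

\subsection{A counterexample to the global claim}

\begin{proposition}
\label{pro3}
In the Buck design \eqref{buck} take $k=1$, $x_\star=(1,\frac12)$ and the smooth positive load
$$
h(x_2)=1+\phi\big(x_2-\tfrac12\big),\qquad \phi(s):=\frac{s}{(1+s^2)^2}.
$$
Then \textbf{C1}--\textbf{C6} hold, but the solution with $x(0)=(3,\frac12)$ satisfies $x_2(t)\ge\frac12+t$ for all $t\ge0$. Consequently, \cite[Proposition 1]{CFHO} is false.
\end{proposition}

\begin{proof}
Note that $|\phi|\le\frac12$. With $e:=x-x_\star$ we have
\begin{equation}
\label{lie}
\dot e_1=-\phi(e_2),\qquad \dot e_2=e_1-\phi(e_2),\qquad
\hat D=\begin{bmatrix}e_1\\ \phi(e_2)\end{bmatrix},\qquad w=-\phi^2(e_2).
\end{equation}
Conditions \textbf{C1}--\textbf{C4} are immediate, and $(\nabla\hat D)_\star=I_2$ gives \textbf{C5}. A solution that stays in $\{w=0\}$ has $e_2\equiv0$, hence $e_1=\dot e_2\equiv0$. This is \textbf{C6}.

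The vector field is globally Lipschitz, so solutions exist for all time. The function $\Phi(s):=s^2/(2+2s^2)$ satisfies $\Phi'=\phi$ and $0\le\Phi<\frac12$, and
$$
\frac{d}{dt}\big[e_1+\Phi(e_2)\big]=\phi(e_2)\,(\dot e_2-1).
$$
The given solution has $e(0)=(2,0)$ and $\dot e_2(0)=2$. Suppose there is a first time $T>0$ with $\dot e_2(T)=1$. On $[0,T]$ we have $\dot e_2\ge1$ and $e_2\ge0$, so $e_1+\Phi(e_2)\ge2$ and $e_1>\frac32$. But then $\dot e_2(T)>\frac32-\frac12=1$, a contradiction. Hence $\dot e_2>1$ for all $t\ge0$.
\end{proof}

\begin{remark}
This load has $h'_\star=1$, so it also satisfies \cite[Assumption 1]{CFHO}, and the escaping solution stays in the positive quadrant. Its input eventually leaves the physical range $(0,1]$, but \cite[Proposition 1]{CFHO} is stated for $u\in\rea$. Equation \eqref{lie} is a Li\'enard system, for which escape under a weak restoring force is a classical phenomenon \cite{BUR}. Its energy $P=\frac12e_1^2+\Phi(e_2)$ is, up to scaling, the standard example of a positive definite function that is not radially unbounded \cite{BK,KHA}.
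\end{remark}

\begin{remark}
The example shows that even a globally positive definite $P$ does not suffice. In fact, \textbf{C1}--\textbf{C6} only make $P$ positive definite locally. The well-known polynomial $P=x_1^2+x_2^2(1+x_1)^3$ has the origin as its only critical point, with Hessian $2I_2$, and yet $P(-2,3)=-5$; see \cite{CV,RS} for such functions. The closed loop $\dot x=-\nabla P$ satisfies \textbf{C1}--\textbf{C6} with $Q=-I_2$, and its solution from $(-2,3)$ cannot converge to the origin.
\end{remark}

\subsection{Local stability of the three designs}

The stability claims of \cite[Propositions 2 and 3]{CFHO} rely on \textbf{C6}, which can fail. Indeed, for the load $h=\mathsf{R}x_2+\mathsf{P}/x_2$ studied there, with $\mathsf{R},\mathsf{P}>0$ and $h'_\star>0$, the Buck closed loop has a second equilibrium at $\big(h_\star,\mathsf{P}/(\mathsf{R}x_{2\star})\big)$. Proposition \ref{pro2} does not need \textbf{C6}, and shows that these claims are correct as local statements.

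\begin{proposition}
\label{pro4}
Let $h$ be smooth near $x_{2\star}>0$, with $h_\star>0$. The equilibrium $x_\star$ is locally exponentially stable
\begin{itemize}
\item for the Buck design \eqref{buck}, if $k>0$ and $h'_\star>0$;
\item for the Boost and Buck-Boost designs \eqref{boost}, if $k>1$ and $h_\star+g_\star h'_\star>0$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{appa}.
\end{proof}

\begin{remark}
The second pair of conditions is weaker than the pair $h'_\star>0$, $k\ge1+h_\star/(g_\star h'_\star)$ required in \cite{CFHO}. For the Boost converter with the load above, $h_\star+g_\star h'_\star=2\mathsf{R}x_{2\star}$ is always positive, so only $k>1$ remains.
\end{remark}

\section{Sharpness of the Additional Condition}
\label{sec5}

We do not claim that \textbf{C7} is necessary for the global stability of an individual closed loop. It is necessary if the guarantee is to cover all closed loops that satisfy \textbf{C1}--\textbf{C6} with a given energy function.

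\begin{proposition}
\label{pro5}
Suppose that \textbf{C1}--\textbf{C6} hold and \textbf{C7} fails. Then there are a system \eqref{sys} and mappings $\alpha_1,\alpha_2,\beta,\hat u$ satisfying \textbf{C1}--\textbf{C6}, with the same $x_\star$ and the same $P$, for which $x_\star$ is not globally asymptotically stable.
\end{proposition}

\begin{proof}
See Appendix \ref{appb}.
\end{proof}

\section{Concluding Remarks and Future Work}
\label{sec6}

Conditions \textbf{C1}--\textbf{C6} guarantee local asymptotic stability and leave exactly one obstacle to global stability, namely escape to infinity. This follows from one explicit integral and one limit point. Escape does occur, and \textbf{C7} is the weakest condition on the energy function that excludes it. With nonzero damping at the equilibrium, the local result reduces to the two formulas \eqref{trdet}.

We have not examined the adaptive scheme of \cite[Section V]{CFHO}. Its stability proof appeals to global stability of the non-adaptive loops, so it needs a separate analysis of the state during the estimation transient.

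\appendices

\section{Proof of Proposition \ref{pro4}}
\label{appa}

We check the hypotheses of Proposition \ref{pro2}. In both designs $\hat\alpha_{1\star}<0=\hat\alpha_{2\star}$. Condition \textbf{C4} holds because $\hat u_\star=x_{2\star}$ in \eqref{buck} and $\hat u_\star=1/g_\star$ in \eqref{boost}.

For the Buck design,
$$
\hat D=\begin{bmatrix}x_1-h_\star\\k(h-h_\star)\end{bmatrix},\qquad
(\nabla\hat D)_\star=\operatorname{diag}(1,\,kh'_\star).
$$
For the other two, $\hat\beta=k/\hat u-g=c/h$ near $x_\star$. Hence
\begin{align*}
\hat D_1&=-x_1(1-g\hat u)+\Big(\frac k{\hat u}-g\Big)(x_1\hat u-h)=(k-1)x_1-c,\\
\hat D_2&=\frac ch\,(g\hat u-1)=\frac{c(k-1)}{h(gh+c)}\,(gh-g_\star h_\star).
\end{align*}
Since $g'=1$ and $g_\star h_\star+c=kg_\star h_\star$, we get
$$
(\nabla\hat D)_\star=\operatorname{diag}\Big(k-1,\ \frac{(k-1)^2}{kh_\star}\,(h_\star+g_\star h'_\star)\Big).
$$
In each case the matrix is diagonal with positive diagonal entries. This gives \textbf{C3} at $x_\star$ and \textbf{C5}. \hfill$\Box$

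\section{Proof of Proposition \ref{pro5}}
\label{appb}

Besides the Jordan curve theorem, we use two standard facts. A connected smooth one-dimensional manifold without boundary is diffeomorphic to a circle or a line \cite[Appendix]{MIL}. Every closed subset of $\rea^2$ is the zero set of a smooth nonnegative function \cite[Theorem 2.29]{LEE}.

Any smooth vector field $F$ is the closed loop of $f(x,u)=F(x)+(u,0)^\top$ with $\hat u=0$, so it suffices to construct $F$ and $Q$ with $QF=\nabla P$. By \textbf{C1}, each critical point of $P$ is an equilibrium of the original closed loop. By \textbf{C6}, the only one is $x_\star$.

The choice $Q=-I_2$, $F=-\nabla P$ therefore satisfies \textbf{C1}--\textbf{C6}. If some solution of this gradient system fails to converge to $x_\star$, we are done. Assume from now on that all of them converge.

Choose $z$ such that $\{P\le P(z)\}$ is unbounded. Since $P$ takes positive values near $x_\star$, we may take $P(z)>0=P(x_\star)$. Then $P(z)$ is a regular value. The component $L$ of $\{P=P(z)\}$ through $z$ is thus a closed subset of the plane, and is an embedded circle or line.

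Suppose that $L$ is a circle. Being constant on $L$, the function $P$ has a critical point in the enclosed region, so this region contains $x_\star$. Every gradient solution that starts outside $L$ must then meet $L$, with $P$ strictly decreasing along the way. Thus $P>P(z)$ outside $L$, contrary to the choice of $z$. So $L$ is a line.

Let $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The field $J^{-1}\nabla P$ is tangent to $L$ and does not vanish on it. Let $\Gamma$ be the closed half of $L$ that starts at $z$ in the direction of this field, and let $\varepsilon\ge0$ be a smooth function with zero set $\Gamma$. Define
$$
Q:=J-\varepsilon I_2,\qquad F:=Q^{-1}\nabla P .
$$
Here $\det Q=1+\varepsilon^2$, and \textbf{C1}--\textbf{C5} hold. On $\Gamma$ we have $F=J^{-1}\nabla P$, so $\Gamma$ is the forward orbit of $z$. This orbit does not converge to $x_\star$, because $P=P(z)>0$ on it.

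Finally, $w=-\varepsilon|F|^2$ vanishes exactly on $\Gamma\cup\{x_\star\}$. The solution through $z$ is not periodic, since $\Gamma$ is not compact, so it lies outside $\Gamma\cup\{x_\star\}$ at negative times. Hence no point of $\Gamma$ has its whole orbit in $\{w=0\}$, and \textbf{C6} holds. \hfill$\Box$

\end{document}
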